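\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\renewcommand{\d}{\mathsf{d}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NDE}{\mathrm{NDE}}
\newcommand{\NIE}{\mathrm{NIE}}
\newcommand{\LDE}{\mathrm{LDE}}
\newcommand{\LIE}{\mathrm{LIE}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Mediation by the last interventional node: identification and minimax
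bounds for longitudinal modified treatment policies under restricted interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a longitudinal modified treatment policy, a mediator can affect the outcome by changing later treatment. Gilbert et al.\ conjectured that the natural direct effect then aggregates the pathways whose last treatment or mediator node is a treatment. We confirm this and determine what data can reveal about such effects. We assume positivity and independent errors at treatment and mediator nodes, and allow time-varying confounders that are affected by treatment and share hidden causes with the outcome. Given the pairs of nodes that may interact in an individual's risk, we obtain a criterion for the identification of any path-specific effect. It is always sufficient, and it is necessary for nondegenerate policies. In particular, natural direct and indirect effects are identified when treatments do not interact with mediators, whereas for nondegenerate policies over two or more timepoints, the effect along mediator-free pathways is not. If interactions of size $\eps$ are allowed over $\tau$ timepoints, our formula errs by at most $4\tau\eps$, and for small $\eps$ no functional of the observed law has a smaller worst-case error. A second bound, optimal in order, replaces $\tau$ by the geometric mean of two measures of feedback. The formula can be estimated with a number of regressions linear in $\tau$.
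\end{abstract}

\section{Introduction}\label{sec:intro}

Mediation analysis asks how much of the effect of a treatment is carried by a given intermediate variable. Natural direct and indirect effects \citep{RG92,Pearl01} answer this question at the level of the individual, and they sum to the total effect. They are generally not identified when a confounder of the mediator and the outcome is itself affected by treatment \citep{Avin05,Shpitser13}. Such confounders are to be expected in longitudinal studies, so much of that literature uses interventional effects, which replace the mediator by a random draw \citep{VT17,DWR23}. These need not sum to the total effect, and they can be nonzero when there is no mediation in any individual \citep{Miles23}.

\citet{Gilbert24} extended interventional effects to longitudinal modified treatment policies (LMTPs), which alter the treatment that a patient would otherwise have received \citep{Diaz23}. Their aim was to learn how much of the effect of mechanical ventilation on survival operates through acute kidney injury (AKI). In their supplement they point out a difficulty that static regimes do not have. Under an LMTP the physician keeps responding to the patient, so there are pathways such as
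\[
\text{ventilation}\to\text{AKI}\to\text{later respiratory support}\to\text{survival}.
\]
This pathway contains the mediator but contributes to the natural direct effect. They conjecture that the size of the natural direct effect aggregates the pathways whose last ``interventional node'' (treatment or mediator) is a treatment, and they leave the nonparametric problem open. The distinction matters clinically, since it separates harm done by the injury from the consequences of the decisions that it prompts.

The conjecture itself has a short proof (Proposition~\ref{prop:wright}). Our main results concern what can be learned about this division of pathways. They assume independent errors at treatment and mediator nodes, and positivity. They place no restriction on the dependence among the errors of the covariates and the outcome.

First, given the pairs of nodes that may interact in an individual's risk, we characterize the sets of pathways whose effect is identified (Theorem~\ref{thm:id}; necessity requires nondegenerate policies). Membership in the set may depend only on the first and last node of a pathway, and interacting last nodes must be treated alike. Hence natural effects are identified when treatments do not interact with mediators. The more familiar division, by whether a pathway contains a mediator, fails the criterion at two or more timepoints even when nothing interacts.

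Second, we find the cost of interaction. If each individual's risk is within $\eps$ of additive, our formula is within $4\tau\eps$ of the natural effect, where $\tau$ is the number of timepoints. For small $\eps$ this is the exact minimax error among all functionals of the observed law (Theorem~\ref{thm:exact}). The growth in $\tau$ is caused by feedback. The error is at most a constant times $\eps(1+\sqrt{I_AI_M})$, where $I_A$ and $I_M$ measure how strongly treatments and mediators respond to the patient's history, and the geometric mean cannot be improved in order (Theorem~\ref{thm:info}).

Several earlier results are close to ours. For a point exposure, \citet{Robins03} identified natural effects under no individual interaction, \citet{TV14} used other restrictions, and \citet{IY13} gave a sensitivity analysis for heterogeneous interaction. Robins's argument equates the natural and controlled direct effects. This does not suffice for an LMTP, because the treatment sequence is random and changes when the mediators are controlled. Sharp bounds for a point exposure appear in \citet{Miles17} and \citet{LB26}. The longitudinal theory of \citet{ST16} and \citet{Ou26} requires the absence of a recanting witness, which we do not. The agent-specific effects of \citet{Tri24} have the same nested form as the natural effects studied here. Those authors prove nonidentification in general, and identification when all errors are independent and every structural equation is monotone in its error. Our formula is built from the blip functions of \citet{Robins94}, which \citet{Shahn25} has adapted to total effects of modified treatment policies.

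Section~\ref{sec:setup} defines the model and the effects. Section~\ref{sec:main} contains the main results, Section~\ref{sec:app} returns to the ventilation example, and Section~\ref{sec:disc} discusses limitations. Proofs are in the supplement.

\section{Model setup}\label{sec:setup}

\subsection{Notation}

We observe independent copies of $(L_1,A_1,Z_1,M_1,\ldots,L_\tau,A_\tau,Z_\tau,M_\tau,Y)\sim\P$, with treatments $A_t$, mediators $M_t$, covariates $L_t$ and $Z_t$, and a bounded outcome $Y$. All state spaces are standard Borel, so the mediator need not be discrete. Put $T=2\tau$ and
\[
(V_{2t-1},V_{2t})=(A_t,M_t),\qquad (C_{2t-1},C_{2t})=(L_t,Z_t).
\]
We call $1,\ldots,T$ the \emph{nodes}. Odd nodes are treatments and even nodes are mediators. Bars denote histories, $H_k=(\bar C_k,\bar V_{k-1})$, and $\g_k(\cdot\mid h)$ is the law of $V_k$ given $H_k=h$. A sequence of node values is written $v$ or $(\bar a,\bar m)$.

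\subsection{Structural equation model and definition of causal effects}

The data are generated by
\[
C_k=f_{C,k}(\bar C_{k-1},\bar V_{k-1},U_{C,k}),\qquad
V_k=f_{V,k}(H_k,U_{V,k}),\qquad
Y=f_Y(\bar C_T,\bar V_T,U_Y),
\]
with $f_Y$ bounded. Setting the nodes to $v$ gives counterfactuals $C_k(v)$, $H_k(v)$ and $Y(v)$. An LMTP $\d$ consists of functions $\d_k(v_k,h_k)$, with $\d_k(v_k,h_k)=v_k$ at mediators. If the earlier nodes have been set according to $v$, the policy assigns to node $k$ the value
\[
D_k^{\d}(v)=\d_k\bigl(f_{V,k}(H_k(v),U_{V,k}),\,H_k(v)\bigr).
\]
The first argument is the \emph{natural value} of the node. Running the policy gives $V_k^{\d}=D_k^{\d}(\bar V^{\d}_{k-1})$.

Fix two policies $\d'$ and $\d^\star$, and write $\bar V'=(\bar A',\bar M')$ and $\bar V^\star=(\bar A^\star,\bar M^\star)$ for the sequences that they produce. The natural effects considered in the supplement of \citet{Gilbert24} are
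\[
\NDE=\E[Y(\bar A',\bar M^\star)-Y(\bar A^\star,\bar M^\star)],\qquad
\NIE=\E[Y(\bar A',\bar M')-Y(\bar A',\bar M^\star)].
\]
Their sum is the total effect $\E[Y(\bar V')-Y(\bar V^\star)]$.

A \emph{route} is a nonempty increasing sequence of nodes $w=(k_1,\ldots,k_r)$. It represents the directed paths from $k_1$ to $Y$ that visit exactly these nodes, with any covariates in between. A \emph{pathway} is a route that starts at a treatment. For a set $\Pi$ of pathways, we let $\d'$ act along $\Pi$ and $\d^\star$ along the rest, by the usual nested substitution \citep{Pearl01,Avin05}. For a route $w$ with first node $k$, define recursively
\[
V[w]=D_k^{\d}\bigl(V[(1,w)],\ldots,V[(k-1,w)]\bigr),\qquad
\d=\begin{cases}\d'&\text{if }w\in\Pi,\\ \d^\star&\text{otherwise.}\end{cases}
\]
Let $Y^\Pi=Y(V[(1)],\ldots,V[(T)])$. The \emph{effect along $\Pi$} is $\theta(\Pi)=\E[Y^\Pi-Y(\bar V^\star)]$. We write $\Pi_A$ and $\Pi_M$ for the pathways whose last node is a treatment or a mediator, respectively, and $\Pi_0$ for those that contain no mediator.

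When the nodes are real valued, each pathway can also be given an individual size. Let $\delta_k=D_k^{\d'}(\bar V^\star)-D_k^{\d^\star}(\bar V^\star)$. Move the arguments of $D_k^{\d'}$ from $\bar V^\star$ to $\bar V'$ one at a time in temporal order, and let $\beta_{jk}$ be the increment at argument $j$ divided by $V_j'-V_j^\star$, with $0/0=0$. Define $\beta_{kY}$ in the same way from $Y(\cdot)$, moving all treatments before any mediator. The size of $w$ is
\[
\beta(w)=\delta_{k_1}\beta_{k_1k_2}\cdots\beta_{k_{r-1}k_r}\beta_{k_rY}.
\]
In a linear model this is the path product of \citet{Wright21}.

\begin{proposition}[The last-node conjecture]\label{prop:wright}
In every structural model as above, $Y^{\Pi_A}=Y(\bar A',\bar M^\star)$, so that $\NDE=\theta(\Pi_A)$. If the nodes are real valued, then for every individual
\[
Y(\bar A',\bar M^\star)-Y(\bar A^\star,\bar M^\star)=\sum_{w\in\Pi_A}\beta(w),\qquad
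Y(\bar A',\bar M')-Y(\bar A',\bar M^\star)=\sum_{w\in\Pi_M}\beta(w).
\]
\end{proposition}
\begin{proof}
The proof is in Section~\ref{sup:wright}.
\end{proof}

\section{Identification and estimation of natural mediation effects}\label{sec:main}

\subsection{Assumptions and sequential regression}

A \emph{reference} $\rho=(\rho_A,\rho_M)$ is a law for the treatment sequence together with a law for the mediator sequence. Let $\rho_k$ be the implied conditional law of node $k$ given the earlier nodes \emph{of the same kind}. A \emph{product reference} is one in which $\rho_k$ does not depend on earlier nodes. The simplest example is a fixed sequence, such as noninvasive oxygen and no new kidney injury on every day. Let $\g_k^{\d}(\cdot\mid h)$ be the law of $\d_k(V_k,H_k)$ given $H_k=h$, and let $S=(U_{C,1},\ldots,U_{C,T})$.

\begin{assumption}[Exchangeability]\label{a:ex}
The variables $U_{V,1},\ldots,U_{V,T}$ and the vector $(S,U_Y)$ are mutually independent.
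\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
For every $k$ and almost every $h$, the laws $\g_k^{\d'}$ and $\g_k^{\d^\star}$, and the law $\rho_k$ of each reference in use, are absolutely continuous with respect to $\g_k(\cdot\mid h)$.
\end{assumption}

Assumption~\ref{a:ex} implies the exchangeability condition of \citet{Gilbert24}. Like theirs, it allows hidden common causes of all covariates and the outcome.

Let $\psi_k(\d,\rho)$ be the mean outcome when nodes $1,\ldots,k$ follow $\d$ and each later node $j$ is drawn from $\rho_j$. Thus $\psi_T=\E[Y(\bar V^{\d})]$, while $\psi_0=\psi_0(\rho_A,\rho_M)$ does not depend on $\d$. Each $\psi_k$ is the mean in one arm of a hypothetical trial. Starting from $\bar\Q_{T+1}=Y$, define
\begin{equation}\label{eq:Q}
\Q_k(h,v_k)=\E[\bar\Q_{k+1}\mid H_k=h,V_k=v_k],\qquad
\bar\Q_k(h)=\int\Q_k(h,v_k)\,\rho_k(dv_k),
\end{equation}
and let $\gamma_k=\Q_k-\bar\Q_k$ be the blip function. By the g-formula (Section~\ref{sup:note}),
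\begin{equation}\label{eq:Delta}
\Delta_k(\d,\rho):=\psi_k(\d,\rho)-\psi_{k-1}(\d,\rho)=\E^{\d}[\gamma_k(H_k,V_k)],
\end{equation}
where $\E^{\d}$ is expectation under the law obtained from $\P$ by replacing each $\g_k$ with $\g_k^{\d}$. All of these quantities are identified.

\subsection{Which pathways are identified}

Call $y(v)=\E[Y(v)\mid S]$ the \emph{individual risk}. It is a random function of $v$. Two nodes $j$ and $k$ \emph{do not interact} if, almost surely, the change in $y(v)$ produced by any change in $v_k$ is the same for all $v_j$, whatever the other coordinates. This relation is symmetric.

For an undirected graph $\Gamma$ on the nodes, let $\mathcal M(\Gamma)$ be the class of structural models that satisfy Assumption~\ref{a:ex}, satisfy Assumption~\ref{a:pos} for some product reference, and in which nonadjacent nodes do not interact. The complete graph imposes no restriction on $y$. For every $\Gamma$, effects may vary arbitrarily between individuals, and the equations for treatments and mediators are unrestricted.

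\begin{definition}
The policies are \emph{nondegenerate} if they depend only on the natural value, every mediator has at least two possible values, and at every treatment node $k$:
\begin{enumerate}[(i),nosep]
\item $\d_k'(a)\ne\d_k^\star(a)$ for some $a$;
\item there are values $n_+$ and $n_-$ for which $\{\d_k'(n_+),\d_k^\star(n_+)\}$ and $\{\d_k'(n_-),\d_k^\star(n_-)\}$ are disjoint.
\end{enumerate}
\end{definition}

Condition (ii) says that the physician's choice still matters. The comparison in \citet{Gilbert24}, between usual care and the policy that replaces level $2$ by level $1$ on $\{0,1,2\}$, is nondegenerate. So is a comparison of additive shifts of a real-valued treatment that differ at every timepoint.

\begin{theorem}[Identification]\label{thm:id}
Consider the following conditions on a set $\Pi$ of pathways.
\begin{enumerate}[(a),nosep]
\item There is a function $s$ such that $\one\{w\in\Pi\}=s(i,k)$ for every pathway $w$ with first node $i$ and last node $k$.
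\item $s(i,j)=s(i,k)$ whenever $i$ is a treatment, $i\le j<k$, and $\{j,k\}$ is an edge of $\Gamma$.
\end{enumerate}
If both hold, then $\theta(\Pi)$ is identified in $\mathcal M(\Gamma)$. For any product reference satisfying Assumption~\ref{a:pos},
\begin{equation}\label{eq:id}
\theta(\Pi)=\sum_{k=1}^T\bigl\{\Delta_k(\d^{(k)},\rho)-\Delta_k(\d^\star,\rho)\bigr\},
\end{equation}
where $\d^{(k)}$ uses $\d'_i$ at the treatments $i\le k$ with $s(i,k)=1$, and $\d_i^\star$ elsewhere.

Conversely, suppose that the policies are nondegenerate and that (a) or (b) fails. Then there are two models in $\mathcal M(\Gamma)$ with the same observed law and different values of $\theta(\Pi)$. They can be chosen to have mutually independent errors.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions~\ref{a:ex} and~\ref{a:pos} with a product reference, if no treatment interacts with a mediator, then
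\[
\NDE=\sum_{k\ \mathrm{odd}}\{\Delta_k(\d',\rho)-\Delta_k(\d^\star,\rho)\},\qquad
\NIE=\sum_{k\ \mathrm{even}}\{\Delta_k(\d',\rho)-\Delta_k(\d^\star,\rho)\}.
\]
For nondegenerate policies, $\NDE$ is not identified in $\mathcal M(\Gamma)$ if $\Gamma$ joins any treatment to any mediator. If in addition $\tau\ge2$, then $\theta(\Pi_0)$ is not identified for any $\Gamma$, including the empty graph.
\end{corollary}
\begin{proof}
The theorem and the corollary are proved in Section~\ref{sup:id}.
\end{proof}

Suppose that treatments may interact among themselves, and mediators among themselves, but not with each other. The criterion then allows four choices for the pathways that leave a given treatment: none, all, those ending at a treatment, and those ending at a mediator. For nondegenerate policies, the last-node division is therefore the only nontrivial way to split these pathways that is identified.

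\subsection{Minimax error under interaction}

Exact additivity is a strong assumption, so we now define effects that are identified without it and compare them with the natural effects. Let $K(\d,\rho)=\sum_{k\ \mathrm{odd}}\Delta_k(\d,\rho)$. For references $\rho'$ and $\rho^\star$, the \emph{last-node direct effect} is
\begin{equation}\label{eq:LDE}
\LDE=K(\d',\rho')-K(\d^\star,\rho^\star)+\psi_0(\rho_A',\rho_M^\star)-\psi_0(\rho_A^\star,\rho_M^\star).
\end{equation}
The last-node indirect effect $\LIE$ is the total effect minus $\LDE$. When $\rho'=\rho^\star$, the last two terms of \eqref{eq:LDE} cancel and we recover the formula in Corollary~\ref{cor}. Since $\LIE-\NIE=-(\LDE-\NDE)$, we state bounds for direct effects only.

\begin{definition}
A model is \emph{$\eps$-additive} if, almost surely, $y(v)=y_A(\bar a)+y_M(\bar m)+r(v)$ for all $v$, where $y_A$, $y_M$ and $r$ are bounded measurable functions that may depend on $S$, and $|r|\le\eps$.
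\end{definition}

\begin{theorem}[Exact minimax error]\label{thm:exact}
\leavevmode
\begin{enumerate}[(i),nosep]
\item Under Assumptions~\ref{a:ex} and~\ref{a:pos} with $\rho'=\rho^\star$, every $\eps$-additive model satisfies
\[
|\LDE-\NDE|\le4\tau\eps.
\]
\item Let $0<\eps\le1/(8\tau)$ and $c<4\tau\eps$. There are two policies and two $\eps$-additive models with the same observed law such that $\NDE>c$ in one model and $\NDE<-c$ in the other. The models satisfy Assumption~\ref{a:ex}, have finite state spaces and a binary outcome, and have all $\g_k>0$.
\end{enumerate}
\end{theorem}

Thus, over all policies and state spaces, no functional of the observed law improves on the constant $4\tau$. In the models of part (ii), the observed outcome is a fair coin independent of everything else. Interactions of order $1/\tau$ can therefore conceal large direct and indirect effects of opposite sign.

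These models rely on strong feedback. To measure feedback, let $\mathsf h^2(\pi,\rho)=\int(\sqrt{d\pi}-\sqrt{d\rho})^2$ and define
\[
I_A(\d,\rho)=\sum_{k\ \mathrm{odd}}\E^{\d}\bigl[\mathsf h^2(\g_k^{\d}(\cdot\mid H_k),\rho_k)\bigr],\qquad
I_M(\d,\rho)=\sum_{k\ \mathrm{even}}\E^{\d}\bigl[\mathsf h^2(\g_k(\cdot\mid H_k),\rho_k)\bigr].
\]
Both indices are identified, and both are at most $2\tau$. Write $I_A',I_M'$ for their values at $(\d',\rho')$, and $I_A^\star,I_M^\star$ for their values at $(\d^\star,\rho^\star)$.

A natural choice is the policy's \emph{own reference}, in which $\rho_A$ and $\rho_M$ are the laws of the treatment and mediator sequences under that policy. Since $\mathsf h^2$ is at most the Kullback--Leibler divergence, $I_A$ is then at most $\sum_t I(A_t;H_{2t-1}\mid\bar A_{t-1})$, computed under the policy. This is the directed information \citep{Massey90} from the rest of the history into treatment. The same holds for $I_M$.

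\begin{theorem}[Error in terms of feedback]\label{thm:info}
\leavevmode
\begin{enumerate}[(i),nosep]
\item Under Assumptions~\ref{a:ex} and~\ref{a:pos}, every $\eps$-additive model satisfies
\[
|\LDE-\NDE|\le\eps\Bigl\{10+18\sqrt{I_A'I_M'}+18\sqrt{I_A^\star I_M^\star}\Bigr\}.
\]
\item Let $\tau\ge2$, $0<\eps\le1/(8\tau)$ and $i_A,i_M\in(0,\tau]$. There are two policies and two $\eps$-additive models with the same observed law whose natural direct effects are $c$ and $-c$, where
\[
c\ge\eps\bigl(\sqrt{i_Ai_M}/1600-4\bigr).
\]
The models satisfy Assumption~\ref{a:ex}, have binary variables, and have $1/4\le\g_k\le3/4$. With its own reference, each policy has $I_A\le i_A$ and $I_M\le i_M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Section~\ref{sup:upper} proves part (i) of Theorems~\ref{thm:exact} and~\ref{thm:info}, and Section~\ref{sup:lower} proves part (ii).
\end{proof}

Interaction is thus amplified by more than a constant factor only if treatments and mediators \emph{both} respond to the history. For static regimes with their own references, $I_A=0$ and $K=0$. Then \eqref{eq:LDE} is the usual interventional direct effect, with the mediator sequence drawn from its marginal law, and the bound does not depend on $\tau$. The terms $K$ are the correction needed when treatment is adaptive.

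\subsection{Inverse probability weighting and estimation}

Fix a known reference $\rho=\rho'=\rho^\star$. For a policy $\d$, put $\omega_0=1$, $\nu_0=0$ and
\[
\omega_k=\omega_{k-1}\frac{\g_k^{\d}}{\g_k},\qquad
\nu_k=\nu_{k-1}\frac{\rho_k}{\g_k}+\one\{k\text{ odd}\}\,\omega_{k-1}\frac{\g_k^{\d}-\rho_k}{\g_k},
\]
where the ratios are densities evaluated at $(H_k,V_k)$. Let $\tilde V_k=\d_k(V_k,H_k)$. Starting from $\R_T=0$, define
\[
\F_k=\R_k+\one\{k\text{ odd}\}\gamma_k,\qquad
\R_k(H_k,V_k)=\E[\F_{k+1}(H_{k+1},\tilde V_{k+1})\mid H_k,V_k],
\]
and set
\begin{equation}\label{eq:if}
\phi^{\d}=\F_1(H_1,\tilde V_1)+\sum_{k=1}^{T-1}\omega_k\{\F_{k+1}(H_{k+1},\tilde V_{k+1})-\R_k\}+\sum_{k=1}^T\nu_k\{\bar\Q_{k+1}-\Q_k\}.
\end{equation}
We estimate $\LDE$ by the sample mean of $\hat\phi^{\d'}-\hat\phi^{\d^\star}$, cross-fitted over a fixed number of folds of equal size. This follows the standard construction of \citet{BR05}, \citet{Chern18} and \citet{Diaz23}. Besides the weights, it needs at most $6\tau$ regressions, and it involves no sum over mediator sequences.

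\begin{proposition}[Estimation]\label{prop:est}
Under Assumptions~\ref{a:ex} and~\ref{a:pos}, $K(\d,\rho)=\E[\nu_TY]$. Suppose also that the ratios $\g_k^{\d'}/\g_k$, $\g_k^{\d^\star}/\g_k$ and $\rho_k/\g_k$, and all nuisance estimates, are uniformly bounded. Let $a_n$ be the largest $L_2(\P)$ error among the $\hat\omega_k$ and $\hat\nu_k$, and $b_n$ the largest among the $\hat\Q_k$ and $\hat\R_k$. If $\tau$ is fixed, $a_n+b_n=o_P(1)$ and $a_nb_n=o_P(n^{-1/2})$, then
\[
\sqrt n\,(\widehat{\LDE}-\LDE)\rightsquigarrow N\bigl(0,\operatorname{Var}(\phi^{\d'}-\phi^{\d^\star})\bigr).
\]
\end{proposition}
\begin{proof}
The proof is in Section~\ref{sup:est}.
\end{proof}

\section{Motivating application}\label{sec:app}

\subsection{Inconsistent mediation through later treatment}

The identifying functional in Theorem~1 of \citet{Gilbert24} runs the policy again after the mediators have been set. Later treatments then respond to the imposed mediators, and the pathway displayed in Section~\ref{sec:intro} is counted as indirect. That functional therefore does not have the last-node property, as the following example shows.

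Take $\tau=2$, binary variables and no covariates, with $M_2$ an independent fair coin and
\begin{gather*}
A_1\sim\mathrm{Bernoulli}(0.5),\qquad M_1\sim\mathrm{Bernoulli}(0.2+0.5A_1),\qquad A_2\sim\mathrm{Bernoulli}(0.1+0.8M_1),\\
Y\sim\mathrm{Bernoulli}(0.9+0.048A_1-0.415A_2).
\end{gather*}
Let $\d^\star$ be usual care, and let $\d'$ set $A_1=0$ and leave $A_2$ at its natural value. The policy lowers the means of $A_1$, $M_1$ and $A_2$ by $0.5$, $0.25$ and $0.2$, which gives Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Effects on survival in a model where the mediator has no effect once treatments are fixed.}\label{tab}
\begin{tabular}{lrrr}
\toprule
&Direct&Indirect&Total\\
\midrule
Functional of \citet{Gilbert24}&$-0.024$&$0.083$&$0.059$\\
Natural effects, equal here to last-node effects&$0.059$&$0$&$0.059$\\
\bottomrule
\end{tabular}
\end{table}

We chose the coefficients so that the first row equals the point estimates reported for the ventilation study. This is a constructed example and says nothing about the mechanism in those patients. It shows that the reported pattern can arise when AKI matters only through later respiratory support.

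\subsection{Mediation and treatment decisions}

\citet{Gilbert24} suggest using direct effects to decide who should not be ventilated, allowing for future therapies that reduce the harm from AKI. A version of this reasoning is exact for last-node effects. Let $Y$ indicate survival, let $\d^\star$ be usual care, and let $\d'$ withhold ventilation in specified circumstances. Suppose that $y=y_A+y_M$ and that $y_M(\bar M')\ge y_M(\bar M^\star)$ for every patient. Represent a future therapy by replacing $y_M$ with $\kappa(S)y_M$, where $0\le\kappa\le1$, leaving the treatment and mediator sequences unchanged. The benefit of $\d'$ is then
\[
\LDE+\E\bigl[\kappa\{y_M(\bar M')-y_M(\bar M^\star)\}\bigr],
\]
whose minimum over $\kappa$ is $\LDE$. So $\d'$ is at least as good as usual care under every such therapy exactly when $\LDE\ge0$.

\section{Discussion}\label{sec:disc}

Grouping pathways by their last interventional node describes the natural effects of an LMTP. When treatments and mediators do not interact, it also makes those effects identifiable despite time-varying confounding. When they do interact, the same formula is minimax, and its error is governed by identified measures of feedback.

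The results have limits. The parameter $\eps$ concerns individual risks and must be treated as a sensitivity parameter. Data can refute small values of it, because by Theorem~\ref{thm:exact} the values of $\LDE$ under two common references differ by at most $8\tau\eps$. With interaction, we do not claim that $\LIE$ meets the sharp null criterion of \citet{Miles23}. Our lower bounds are worst-case statements, so narrower bounds may hold at a particular observed law, and the constants in Theorem~\ref{thm:info} are far apart. Finally, Proposition~\ref{prop:est} treats a known common reference, and inference with estimated references remains to be developed.

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
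\renewcommand{\theHequation}{S\arabic{equation}}

\section{Technical note}\label{sup:note}

We use two standard consequences of Assumption~\ref{a:ex}. Reference draws use randomizers independent of all errors, and $y(v)$ is defined for all $v$ at once through a regular conditional law of $U_Y$ given $S$.

First, let $\bar V^\circ$ be any sequence that is a function of $S$, the $U_{V,k}$ and such randomizers. Then $\bar V^\circ$ is independent of $U_Y$ given $S$, so
\begin{equation}\label{eq:risk}
\E[Y(\bar V^\circ)]=\E[y(\bar V^\circ)].
\end{equation}
Hence $\theta(\Pi)$, $\NDE$, $\psi_k$, $K$ and $\LDE$ are linear functionals of $y$. We write, for example, $K[r]$ for the value with $r$ in place of $y$.

Second, consider a regime that assigns each node by a policy or by a reference draw, with conditional law $\pi_k(\cdot\mid H_k)\ll\g_k(\cdot\mid H_k)$. Given $(S,U_Y)$, the assigned sequence has law $\prod_k\pi_k(dv_k\mid H_k(v))$, while the observed sequence has law $\prod_k\g_k(dv_k\mid H_k(v))$. The law of $(S,U_Y,\bar V)$ under the regime thus has density $\prod_k(\pi_k/\g_k)(V_k\mid H_k)$ relative to its observational law. This is the g-formula \citep{Robins86,RR13}. It gives $\psi_k=\E^{\d}[\Q_k]$ and $\psi_{k-1}=\E^{\d}[\bar\Q_k]$, hence \eqref{eq:Delta}, and it shows that the conditional expectations in \eqref{eq:Q} are the same under $\E^{\d}$. All of this remains true with any bounded function $r(\bar V,S)$ in place of $Y$.

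\section{Pathways (Proposition~\ref{prop:wright})}\label{sup:wright}

Suppose that $\Pi$ satisfies condition (a) of Theorem~\ref{thm:id}. For every route $w$ with first node $j$ and last node $k$,
\begin{equation}\label{eq:route}
V[w]=V_j^{\d^{(k)}}.
\end{equation}
This follows by induction on $j$. Each input $V[(l,w)]$ belongs to a route with last node $k$, so it equals $V_l^{\d^{(k)}}$, and the policy applied at $j$ is $\d^{(k)}_j$.

For $\Pi=\Pi_A$, the policy $\d^{(k)}$ agrees through node $k$ with $\d'$ if $k$ is odd, and with $\d^\star$ if $k$ is even. Hence $Y^{\Pi_A}=Y(\bar A',\bar M^\star)$.

For real-valued nodes put $x_k=V_k'-V_k^\star$. Telescoping gives $x_k=\delta_k+\sum_{j<k}\beta_{jk}x_j$, with $\delta_k=0$ at mediators. By induction, $x_k$ is the sum of $\delta_{k_1}\beta_{k_1k_2}\cdots\beta_{k_{r-1}k_r}$ over the pathways ending at $k_r=k$. Because treatments are moved first, the two contrasts in the proposition equal $\sum_{k\ \mathrm{odd}}\beta_{kY}x_k$ and $\sum_{k\ \mathrm{even}}\beta_{kY}x_k$. Substituting for $x_k$ completes the proof.\qed

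\section{Identification (Theorem~\ref{thm:id} and Corollary~\ref{cor})}\label{sup:id}

\subsection{Sufficiency}

Let $\bar J=(J_1,\ldots,J_T)$ be an independent draw from the product reference, and define
\[
b_k(v)=y(v_1,\ldots,v_k,J_{k+1},\ldots,J_T)-y(v_1,\ldots,v_{k-1},J_k,\ldots,J_T).
\]
Then $y(v)=y(\bar J)+\sum_kb_k(v)$. By \eqref{eq:risk}, $\E[b_k(\bar V^{\d})]=\Delta_k(\d,\rho)$ for every policy $\d$.

The quantity $b_k(v)$ is the change in $y$ produced by changing coordinate $k$. It therefore depends on $v$ only through $v_k$ and those $v_j$, $j<k$, for which $\{j,k\}$ is an edge of $\Gamma$. By \eqref{eq:route}, $V[(j)]=V_j^{\d^{(j)}}$. If $j=k$, or if $j<k$ is adjacent to $k$, then $\d^{(j)}$ and $\d^{(k)}$ agree through node $j$ by (b), so $V[(j)]=V_j^{\d^{(k)}}$. Consequently
\[
b_k(V[(1)],\ldots,V[(T)])=b_k(\bar V^{\d^{(k)}}).
\]
Summing and taking expectations gives $\E[Y^\Pi]=\psi_0+\sum_k\Delta_k(\d^{(k)},\rho)$. Subtracting $\E[Y(\bar V^\star)]=\psi_0+\sum_k\Delta_k(\d^\star,\rho)$ gives \eqref{eq:id}. Each $\d^{(k)}$ inherits positivity from $\d'$ and $\d^\star$, so the right side is identified.

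\subsection{Necessity}

At each node $k$ choose values $n_\pm$ as in the definition of nondegeneracy, taking any two distinct values at a mediator. Let $\chi_k$ equal $+1$ on $\{\d_k'(n_+),\d_k^\star(n_+)\}$ and $-1$ elsewhere. We say that node $k$ \emph{transmits} a sign $x$ if its natural value is $n_x$. Its assigned value then has $\chi_k=x$ under either policy.

Each case below singles out a treatment $i$. Give it a constant natural value $a$ with $\d_i'(a)\ne\d_i^\star(a)$, and let $\xi$ equal $+1$ at $\d_i'(a)$ and $-1$ elsewhere. For $z\in\{0,1\}$, model $z$ has one nonconstant covariate, the \emph{witness}
\[
X\,\xi(V_i)^z,
\]
which is placed after node $i$. Its error $X$ is a fair sign that enters no other equation. Nodes that are not mentioned have constant natural values.

\emph{Case 1: (a) fails.} Then some pathway with at least three nodes differs in membership from the pathway formed by its two endpoints. Delete its second node repeatedly until only the endpoints remain. Membership changes at some deletion. Hence there are nodes $i<j$ and a route $u=(k_1,\ldots,k_r)$ with $j<k_1$ such that exactly one of $(i,j,u)$ and $(i,u)$ is in $\Pi$.

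Let $C_j$ be the witness. Let node $j$ transmit $C_j$, node $k_1$ transmit $\chi_j(V_j)C_j$, and node $k_{l+1}$ transmit $\chi_{k_l}(V_{k_l})$. Set $Y=\chi_{k_r}(V_{k_r})$. Then $y(v)=\chi_{k_r}(v_{k_r})$ has no interactions, and
\[
Y^\Pi=\chi_{k_1}(V[u])=X\xi(V[(i,j,u)])^z\cdot X\xi(V[(i,u)])^z=(-1)^z.
\]

\emph{Case 2: (a) holds and (b) fails for some $i<j<k$.} Let $C_j$ be the witness, let nodes $j$ and $k$ both transmit it, and set $Y=\chi_j(V_j)\chi_k(V_k)$. The only interaction is between $j$ and $k$, which $\Gamma$ allows. Since $s(i,j)\ne s(i,k)$,
\[
Y^\Pi=X\xi(V[(i,j)])^z\cdot X\xi(V[(i,k)])^z=(-1)^z.
\]

\emph{Case 3: (a) holds and (b) fails for some $i=j<k$.} Let $C_k$ be the witness, let node $k$ transmit it, and set $Y=\chi_k(V_k)C_k$. Then $y(v)=\chi_k(v_k)X\xi(v_i)^z$, whose only possible interaction is between $i$ and $k$. Since $s(i,i)\ne s(i,k)$,
\[
Y^\Pi=X\xi(V[(i,k)])^z\cdot X\xi(V[(i)])^z=(-1)^z.
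\]

It remains to enforce positivity. At each node take a countable set that contains the values used above and is closed under $\d_k'$ and $\d_k^\star$. Let $\rho_k$ be a law on this set that gives positive mass to each point. Independently at each node, with probability $\eta$, replace the natural value by a draw from $\rho_k$. This leaves $y$ unchanged, and both models now lie in $\mathcal M(\Gamma)$ and have independent errors.

In both models the witness is a fair sign independent of its past, and all other equations coincide. The observed laws are therefore equal, and so are the identified means $\E[Y(\bar V^\star)]$. But $|\E[Y^\Pi]-(-1)^z|\le2T\eta$, so the values of $\theta(\Pi)$ differ when $\eta<1/(2T)$.\qed

\subsection{Proof of Corollary~\ref{cor}}

The set $\Pi_A$ satisfies (a) with $s(i,k)=\one\{k\text{ odd}\}$. It satisfies (b) if no edge joins an odd node to an even node, and otherwise violates (b) with $i=1$. In the first case \eqref{eq:id} gives the formula for $\NDE$, and subtracting it from the total effect gives the formula for $\NIE$. Finally, $\Pi_0$ contains $(1,3)$ but not $(1,2,3)$, so it violates (a) whenever $\tau\ge2$.\qed

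\section{Upper bounds (Theorems~\ref{thm:exact} and~\ref{thm:info})}\label{sup:upper}

\begin{lemma}\label{lem:add}
Under Assumptions~\ref{a:ex} and~\ref{a:pos}, an $\eps$-additive model satisfies $\LDE-\NDE=\LDE[r]-\NDE[r]$, for any references $\rho'$ and $\rho^\star$.
\end{lemma}
\begin{proof}
Condition on all errors. In the regime defining $\psi_k$, the treatment sequence follows $\bar V^{\d}$ through node $k$ and is continued by kernels that depend only on earlier treatments. Its conditional law is therefore the same in regimes $k$ and $k-1$ when $k$ is even. Likewise, the conditional law of the mediator sequence is the same in these two regimes when $k$ is odd. So $\Delta_k[y_A]=0$ for even $k$, and $\Delta_k[y_M]=0$ for odd $k$. It follows that
\[
K(\d,\rho)[y_A+y_M]=\sum_{k=1}^T\Delta_k[y_A]=\E[y_A(\bar A^{\d})]-\int\E[y_A(\bar a)]\,\rho_A(d\bar a).
\]
In \eqref{eq:LDE}, the two $\psi_0$ terms cancel the two integrals. This leaves $\LDE[y_A+y_M]=\E[y_A(\bar A')-y_A(\bar A^\star)]=\NDE[y_A+y_M]$.
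\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
With a common reference,
\[
\LDE=\sum_{k=1}^{T-1}(-1)^{k+1}\{\psi_k(\d',\rho)-\psi_k(\d^\star,\rho)\}.
\]
Each of these $4\tau-2$ means is at most $\eps$ in absolute value when applied to $r$, and $|\NDE[r]|\le2\eps$. Now apply Lemma~\ref{lem:add}.
\end{proof}

Under the reference regime, $\bar\Q_1,\Q_1,\bar\Q_2,\Q_2,\ldots$ is a martingale, and the sum of the odd blips is a martingale transform in the sense of \citet{Burk66}. The next lemma bounds its mean after a change of measure to the policy.

\begin{lemma}\label{lem:mart}
Let $|r|\le1$, and put $G=\sqrt{I_A(\d,\rho)I_M(\d,\rho)}$. Then $|K(\d,\rho)[r]|\le3+18G$.
\end{lemma}
\begin{proof}
Form $\Q_k$, $\bar\Q_k$ and $\gamma_k$ with $r$ as the outcome. Then $|\Q_k|\le1$, $|\bar\Q_k|\le1$ and $|\gamma_k|\le2$. Let
\[
\mu_k=\E^{\d}[\gamma_k\mid H_k],\qquad \Sigma=\sum_{k=1}^T\E^{\d}[\gamma_k^2],\qquad I=I_A+I_M.
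\]
Fix $H_k$, let $p$ and $q$ be densities of $\g_k^{\d}$ and $\rho_k$, and let $\mathsf h_k=\mathsf h(\g_k^{\d},\rho_k)$. We have $\int\gamma_kq=0$ and $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. By the Cauchy--Schwarz inequality,
\[
|\mu_k|=\Bigl|\int\gamma_k(p-q)\Bigr|\le2\mathsf h_k\Bigl(\int\gamma_k^2p\Bigr)^{1/2}+2\mathsf h_k^2.
\]
For a set $B$ of nodes put $I_B=\sum_{k\in B}\E^{\d}[\mathsf h_k^2]$. A second application of the same inequality gives
\begin{equation}\label{eq:drift}
\sum_{k\in B}\E^{\d}|\mu_k|\le2\sqrt{I_B\Sigma}+2I_B.
\end{equation}

To bound $\Sigma$, expand $\Q_k=\bar\Q_k+\gamma_k$ and use Jensen's inequality in the form $\E^{\d}[\Q_k^2]\le\E^{\d}[\bar\Q_{k+1}^2]$:
\[
\E^{\d}[\gamma_k^2]=\E^{\d}[\Q_k^2-\bar\Q_k^2]-2\E^{\d}[\bar\Q_k\mu_k]
\le\E^{\d}[\bar\Q_{k+1}^2-\bar\Q_k^2]+2\E^{\d}|\mu_k|.
\]
Summing over $k$ and applying \eqref{eq:drift} to all nodes yields $\Sigma\le1+4\sqrt{I\Sigma}+4I$. Hence $\sqrt\Sigma\le2\sqrt I+\sqrt{1+8I}\le1+5\sqrt I$.

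Now let $B$ be the odd nodes or the even nodes, whichever has the smaller index. Then $I_B\le G$ and $I_BI\le2G^2$. By \eqref{eq:Delta} and \eqref{eq:drift},
\[
\Bigl|\sum_{k\in B}\Delta_k\Bigr|\le2\sqrt{I_B}+10\sqrt{I_BI}+2I_B\le(1+G)+10\sqrt2\,G+2G\le1+18G.
\]
The sum of $\Delta_k$ over all nodes is $\psi_T-\psi_0$, which is at most $2$ in absolute value. So the sum over the odd nodes is at most $3+18G$ in absolute value in either case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}(i)]
Use Lemma~\ref{lem:add}, and apply Lemma~\ref{lem:mart}, after scaling, to each of the two $K$ terms in $\LDE[r]$. The two $\psi_0$ terms contribute at most $2\eps$, and so does $\NDE[r]$.
\end{proof}

\section{Lower bounds (Theorems~\ref{thm:exact} and~\ref{thm:info})}\label{sup:lower}

\subsection{A masking construction}

In both proofs, $V_1$ is a fair sign. The policies $\d'$ and $\d^\star$ set it to $+1$ and $-1$, respectively, and leave all later natural values unchanged. The covariates and nodes take finitely many values, their errors are independent, and all $\g_k>0$.

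Given a bounded function $y_0(v)$ that depends on $S$, let $W(\bar C,\bar V)=\E[y_0(\bar V)\mid\bar C,\bar V]$ and $W(v)=W(\bar C(v),v)$. The latter is well defined because all $\g_k>0$. Suppose that $\lambda|y_0-W|\le1/2$. Take $U_Y=(S,U)$, with $U$ an independent uniform variable, and define two models by
\begin{equation}\label{eq:mask}
Y(v)=\one\bigl\{U\le\tfrac12\pm\lambda(y_0(v)-W(v))\bigr\}.
\end{equation}
Both satisfy Assumption~\ref{a:ex}. In both, $\P(Y=1\mid\bar C,\bar V)=1/2$, so their observed laws agree. Their natural direct effects are $\pm\lambda\,\NDE[y_0-W]$.

\subsection{Proof of Theorem~\ref{thm:exact}(ii)}

For $k\ge2$, let $U_{C,k}=(X_k^+,X_k^-)$ consist of two independent uniform draws from $\{1,\ldots,N\}$. Define a sign $s_k$, which is a function of the observed history, and the covariates by
\[
s_1=V_1,\qquad C_k=X_k^{-s_{k-1}},\qquad
s_k=\begin{cases}-s_{k-1}&\text{if }V_k=C_k,\\ s_{k-1}&\text{otherwise.}\end{cases}
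\]
The natural value of $V_k$ is $C_k$ with probability $1-\eta$, and is a fresh uniform draw from $\{1,\ldots,N\}$ otherwise. Let $y_0=y_1+y_2$, where
\[
y_1(v)=v_1+2\sum_{k=2}^T\bigl(\one\{v_k=X_k^+\}-\one\{v_k=X_k^-\}\bigr),\qquad
y_2(v)=2\cdot\one\{v_1=1,\ v_2=X_2^+,\ s_T(v)=1\}.
\]

Given $(\bar C,\bar V)$, each unrevealed draw $X_k^{s_{k-1}}$ is still uniform. In the conditional mean of the $k$th term of $y_1$, the revealed draw contributes $-2s_{k-1}\one\{V_k=C_k\}=s_k-s_{k-1}$, and the unrevealed draw contributes $2s_{k-1}/N$. When $V_1=1$, the draw $X_2^+$ is unrevealed, so $y_2$ has conditional mean at most $2/N$. Therefore
\[
|W-s_T|\le\delta:=2T/N.
\]
Since $y_2-s_T\in\{-1,1\}$, we have $|y_2-W|\le1+\delta$. Take $\lambda=\eps/(1+\delta)$. As $|y_1|\le4\tau-1$, we get $\lambda|y_0-W|\le4\tau\eps\le1/2$. Because $y_1$ is additive, both models \eqref{eq:mask} are $\eps$-additive.

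With probability at least $1-T(\eta+1/N)$, no fresh draw is used and $X_k^+\ne X_k^-$ for all $k$. On this event:
\begin{itemize}[nosep]
\item Under $\d'$, we have $s_k=(-1)^{k-1}$, so every treatment after the first equals $X_k^+$.
\item Under $\d^\star$, we have $s_k=(-1)^k$. Every treatment after the first equals $X_k^-$, and every mediator equals $X_k^+$. Also $s_T=1$ and $y_2=0$.
\item Under $(\bar A',\bar M^\star)$, we have $v_1=1$ and $v_k=X_k^+$ for all $k\ge2$. The sign never changes, so $s_T=1$ and $y_2=2$.
\end{itemize}
The contrast between $(\bar A',\bar M^\star)$ and $(\bar A^\star,\bar M^\star)$ is thus $2+4(\tau-1)$ for $y_1$, and $2$ for $y_2-s_T$. These add up to $4\tau$. Hence $\lambda\,\NDE[y_0-W]\to4\tau\eps$ as $N\to\infty$ and $\eta\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:info}(ii)}

Call the treatments \emph{weak} and the mediators \emph{strong} if $i_A\le i_M$, and the reverse otherwise. Set
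\[
\alpha=\tfrac14\sqrt{\min(i_A,i_M)/\tau},\qquad
\beta=\tfrac12\sqrt{\max(i_A,i_M)/\tau},\qquad \sigma=\beta/16,
\]
so that $\alpha\le\beta/2\le1/4$. Let $b_k=\alpha$ at weak nodes and $b_k=\beta$ at strong nodes. We build a process $p_k$ in $(0,1)$ that the weak nodes push steadily in one direction and the strong nodes keep away from the boundary.

\emph{The model.} Let $V_2$ be a fair sign, and put $p_2=1/2$. For $k\ge3$ define
\[
t_k=u_k\,p_{k-1}(1-p_{k-1}),\qquad p_k=p_{k-1}+\sigma t_kC_kV_k,
\]
where $u_k=V_1$ at weak nodes and $u_k=-\operatorname{sign}(2p_{k-1}-1)$ at strong nodes. The error $U_{C,k}$ consists of a fair sign $X_k$ and an independent uniform variable. The latter is used to set $C_k=X_k$ with probability $(1+t_k)/2$, and $C_k=-X_k$ otherwise. The natural value of $V_k$ is $C_k$ with probability $(1+b_k)/2$, and $-C_k$ otherwise.

Given its past, $C_k$ is a fair sign. Under either policy, $V_2,\ldots,V_T$ are therefore independent fair signs, and the policy's own reference is uniform at these nodes. Nodes $1$ and $2$ contribute nothing to the feedback indices. Each later node contributes at most its $\chi^2$ divergence, which is $b_k^2$. Thus $I_A\le i_A$ and $I_M\le i_M$.

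Let $y_0(v)=\sigma\sum_{k\ge3}X_kv_k$, which is additive. Since $\E[X_k\mid\bar C,\bar V]=t_kC_k$, we have $W=p_T-1/2$, and so $|W|<1/2$. Take $\lambda=2\eps$. Then $\lambda|y_0-W|\le2\eps(\tau/16+1/2)\le1/2$, and both models \eqref{eq:mask} are $\eps$-additive.

\emph{The process stays away from the boundary.} Work under either policy, and let $\Phi_k=1/\{p_k(1-p_k)\}$. Write $p=p_{k-1}$, $q=1-p$ and $s=\sigma u_k$. Then $p_k=p(1+sqC_kV_k)$ and $1-p_k=q(1-spC_kV_k)$. Given the history before $C_k$, the sign $C_kV_k$ has mean $b_k$. Using $\Phi_k=1/p_k+1/(1-p_k)$, the conditional mean of $\Phi_k$ is
\[
\frac{1-sqb_k}{p(1-s^2q^2)}+\frac{1+spb_k}{q(1-s^2p^2)}
\le e^{2\sigma^2}\,\Phi_{k-1}\{1+sb_k(p-q)\}.
\]
Put $x=\sigma\beta\le1/64$, so that $2\sigma^2=x/8$ and $\sigma\alpha\le x/2$. At a weak node the bound is at most $e^{5x/8}\Phi_{k-1}$. At a strong node, $s(p-q)\le-\sigma(p-q)^2$ and $(p-q)^2\Phi_{k-1}=\Phi_{k-1}-4$, so the bound is at most $e^{-7x/8}\Phi_{k-1}+4xe^{x/8}$.

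Each timepoint $t\ge2$ has one weak and one strong node. In either order,
\[
\E^{\d}[\Phi_{2t}]\le e^{-x/4}\E^{\d}[\Phi_{2t-2}]+4xe^{3x/4}\le(1-x/5)\E^{\d}[\Phi_{2t-2}]+5x.
\]
Since $\Phi_2=4$, induction gives $\E^{\d}[\Phi_{2t}]\le25$. A strong step alone also preserves this bound. By Jensen's inequality, $\E^{\d}[p_{k-1}(1-p_{k-1})]\ge1/25$ at every weak node $k\ge3$.

\emph{The effect.} At a weak node $k\ge3$, the $k$th term of $y_0$ has mean $\sigma\alpha\,\E^{\d}[t_k]$ under policy $\d$. This is at least $\sigma\alpha/25$ under $\d'$ and at most $-\sigma\alpha/25$ under $\d^\star$. The contrast between the policies in the weak part of $y_0$ is therefore at least
\[
\frac{2(\tau-1)\sigma\alpha}{25}=\frac{(\tau-1)\sqrt{i_Ai_M}}{1600\,\tau}\ge\frac{\sqrt{i_Ai_M}}{3200}.
\]
If treatments are weak, this contrast is $\NDE[y_0]$. If mediators are weak, it is $\NIE[y_0]$, and $\NDE[y_0]+\NIE[y_0]=\E^{\d'}[W]-\E^{\d^\star}[W]$ lies in $[-1,1]$. In both cases $|\NDE[y_0]|\ge\sqrt{i_Ai_M}/3200-1$. Since $|\NDE[W]|\le1$,
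\[
\lambda\,|\NDE[y_0-W]|\ge\eps\bigl(\sqrt{i_Ai_M}/1600-4\bigr),
\]
as required.\qed

\section{Estimation (Proposition~\ref{prop:est})}\label{sup:est}

For a bounded function $f(H_k,V_k)$, let $\bar f$ be its integral against $\rho_k$. The definitions of the weights give
\[
\E[\omega_kf]=\E[\omega_{k-1}f(H_k,\tilde V_k)],\qquad
\E[\nu_kf]=\E[\nu_{k-1}\bar f]+\one\{k\text{ odd}\}\,\E[\omega_k(f-\bar f)].
\]
Evaluate \eqref{eq:if} with the true weights and arbitrary bounded functions $\hat\Q_k$ and $\hat\R_k$, with $\hat\R_T=0$, computing $\hat\gamma_k$ and $\hat\F_k$ from them. By the first identity, the first two terms together have mean $\sum_{k\ \mathrm{odd}}\E[\omega_k\hat\gamma_k]$. By the second, the mean of the last term telescopes to $\E[\nu_TY]-\sum_{k\ \mathrm{odd}}\E[\omega_k\hat\gamma_k]$. The total is $\E[\nu_TY]$, whatever the regressions. At the true regressions the last term has mean zero, so $\E[\nu_TY]=\sum_{k\ \mathrm{odd}}\E[\omega_k\gamma_k]=K(\d,\rho)$.

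With estimated weights, and conditionally on the training folds, it follows that
\[
\E[\hat\phi^{\d}]-K(\d,\rho)=\sum_{k<T}\E\bigl[(\hat\omega_k-\omega_k)\{\hat\F_{k+1}(H_{k+1},\tilde V_{k+1})-\hat\R_k\}\bigr]
+\sum_{k\le T}\E\bigl[(\hat\nu_k-\nu_k)\{\hat{\bar\Q}_{k+1}-\hat\Q_k\}\bigr].
\]
From each expression in braces we may subtract its true counterpart, which has mean zero given $(H_k,V_k)$. Because the density ratios are bounded, the difference has $L_2(\P)$ norm $O(b_n)$. The bias is therefore $O(a_nb_n)=o_P(n^{-1/2})$.

Boundedness also gives $\|\hat\phi^{\d}-\phi^{\d}\|_2=O(a_n+b_n)=o_P(1)$. By Chebyshev's inequality within each fold, the centered sample mean of $\hat\phi^{\d}-\phi^{\d}$ is $o_P(n^{-1/2})$. The estimator thus equals the sample mean of $\phi^{\d'}-\phi^{\d^\star}$ up to $o_P(n^{-1/2})$, and the central limit theorem completes the proof.\qed

\begin{thebibliography}{99}

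\bibitem[Avin et~al.(2005)]{Avin05}
C.~Avin, I.~Shpitser, and J.~Pearl. Identifiability of path-specific effects. \emph{Proceedings of IJCAI}, 2005.

\bibitem[Bang and Robins(2005)]{BR05}
H.~Bang and J.~M. Robins. Doubly robust estimation in missing data and causal inference models. \emph{Biometrics}, 61:962--973, 2005.

\bibitem[Burkholder(1966)]{Burk66}
D.~L. Burkholder. Martingale transforms. \emph{Annals of Mathematical Statistics}, 37:1494--1504, 1966.

\bibitem[Chernozhukov et~al.(2018)]{Chern18}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[D\'iaz et~al.(2023a)]{Diaz23}
I.~D\'iaz, N.~Williams, K.~L. Hoffman, and E.~J. Schenck. Nonparametric causal effects based on longitudinal modified treatment policies. \emph{Journal of the American Statistical Association}, 118:846--857, 2023a.

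\bibitem[D\'iaz et~al.(2023b)]{DWR23}
I.~D\'iaz, N.~Williams, and K.~E. Rudolph. Efficient and flexible mediation analysis with time-varying mediators, treatments, and confounders. \emph{Journal of Causal Inference}, 11, 2023b.

\bibitem[Gilbert et~al.(2024)]{Gilbert24}
B.~Gilbert, K.~L. Hoffman, N.~Williams, K.~E. Rudolph, E.~J. Schenck, and I.~D\'iaz. Identification and estimation of mediational effects of longitudinal modified treatment policies. arXiv:2403.09928, 2024.

\bibitem[Imai and Yamamoto(2013)]{IY13}
K.~Imai and T.~Yamamoto. Identification and sensitivity analysis for multiple causal mechanisms: revisiting evidence from framing experiments. \emph{Political Analysis}, 21:141--171, 2013.

\bibitem[Levis and Bonvini(2026)]{LB26}
A.~W. Levis and M.~Bonvini. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458, 2026.

\bibitem[Massey(1990)]{Massey90}
J.~L. Massey. Causality, feedback and directed information. \emph{Proceedings of the International Symposium on Information Theory and its Applications}, 1990.

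\bibitem[Miles(2023)]{Miles23}
C.~H. Miles. On the causal interpretation of randomised interventional indirect effects. \emph{Journal of the Royal Statistical Society, Series B}, 85:1154--1172, 2023.

\bibitem[Miles et~al.(2017)]{Miles17}
C.~H. Miles, P.~Kanki, S.~Meloni, and E.~J. Tchetgen Tchetgen. On partial identification of the natural indirect effect. \emph{Journal of Causal Inference}, 5, 2017.

\bibitem[Ou et~al.(2026)]{Ou26}
X.~Ou, X.~He, and R.~Nabi. Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators. arXiv:2610.34349, 2026.

\bibitem[Pearl(2001)]{Pearl01}
J.~Pearl. Direct and indirect effects. \emph{Proceedings of UAI}, 2001.

\bibitem[Richardson and Robins(2013)]{RR13}
T.~S. Richardson and J.~M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.

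\bibitem[Robins(1986)]{Robins86}
J.~M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling}, 7:1393--1512, 1986.

\bibitem[Robins(1994)]{Robins94}
J.~M. Robins. Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Communications in Statistics: Theory and Methods}, 23:2379--2412, 1994.

\bibitem[Robins(2003)]{Robins03}
J.~M. Robins. Semantics of causal DAG models and the identification of direct and indirect effects. In \emph{Highly Structured Stochastic Systems}. Oxford University Press, 2003.

\bibitem[Robins and Greenland(1992)]{RG92}
J.~M. Robins and S.~Greenland. Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology}, 3:143--155, 1992.

\bibitem[Shahn(2025)]{Shahn25}
Z.~Shahn. Structural nested mean models for modified treatment policies. arXiv:2509.22916, 2025.

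\bibitem[Shpitser(2013)]{Shpitser13}
I.~Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. \emph{Cognitive Science}, 37:1011--1035, 2013.

\bibitem[Shpitser and Tchetgen Tchetgen(2016)]{ST16}
I.~Shpitser and E.~J. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. \emph{Annals of Statistics}, 44:2433--2466, 2016.

\bibitem[Tchetgen Tchetgen and VanderWeele(2014)]{TV14}
E.~J. Tchetgen Tchetgen and T.~J. VanderWeele. Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. \emph{Epidemiology}, 25:282--291, 2014.

\bibitem[Triantafyllou et~al.(2024)]{Tri24}
S.~Triantafyllou, A.~Sukovic, D.~Mandal, and G.~Radanovic. Agent-specific effects: a causal effect propagation analysis in multi-agent MDPs. \emph{Proceedings of ICML}, 2024.

\bibitem[VanderWeele and Tchetgen Tchetgen(2017)]{VT17}
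T.~J. VanderWeele and E.~J. Tchetgen Tchetgen. Mediation analysis with time varying exposures and mediators. \emph{Journal of the Royal Statistical Society, Series B}, 79:917--938, 2017.

\bibitem[Wright(1921)]{Wright21}
S.~Wright. Correlation and causation. \emph{Journal of Agricultural Research}, 20:557--585, 1921.

\end{thebibliography}
\end{document}
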